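\documentclass[onecolumn,11pt]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{A Short Stability Proof for the Adaptive PI Passivity-Based Controller of a Fuel-Cell System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the local stability theorem of Beltr\'an \emph{et al.} for a fuel cell and a boost converter under adaptive PI passivity-based control. The key observation is that the estimated polarization curve always passes through the measured operating point, so a small error in its exponent does not move the equilibrium of the plant. One linearization then replaces the strict Lyapunov function and the cascade theorem of the original proof. It also gives more: near a nondegenerate equilibrium, and for all positive gains, the signals are bounded and the output voltage converges exponentially with no excitation assumption. Excitation is needed only to identify the curve, and we show that it is in fact absent near the equilibrium. Finally, we extend boundedness and regulation to large initial errors, for solutions that respect the physical constraints for all time and whose parameter estimate eventually stays close to the true value.
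\end{abstract}

\section{Introduction}
A fuel cell (FC) delivers a voltage that drops as more current is drawn, so it is usually connected to its load through a boost converter. A PI passivity-based controller (PI-PBC) can regulate the converter output with any positive gains, but it must be told the equilibrium value of the inductor current. This value depends on the load, on the losses and on the polarization curve of the FC, all of which are uncertain.

An adaptive PI-PBC for converters with unknown load is given in \cite{hernandez}, where stability follows from the incremental energy. In \cite{zonetti}, a cross term is added to this energy to prove exponential stability for known parameters. The FC system is treated in \cite{cisneros}, where the monotonicity of the polarization curve and a detectability argument give convergence for known parameters, and practical stability is obtained when two resistances are estimated. Online estimators of the curve are developed in \cite{curve}. These elements are combined by Beltr\'an \emph{et al.} in \cite{source}. Their main result \cite[Proposition 2]{source} states that, under a nondegeneracy condition and an excitation assumption, all signals of the adaptive loop are bounded and its equilibrium is asymptotically stable. The result is local, since the current reference is constructed only for estimates near the true parameters. Its proof first treats known parameters, using strong monotonicity, the cross term of \cite{zonetti} and two Schur-complement conditions. It then shows that the estimator converges, and joins the two parts with a theorem on cascades \cite[Corollary 9.2]{terrell}.

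In this note, we prove that result by linearizing once. The obstacle to doing so is the estimate of the exponent of the curve: its regressor vanishes at equilibrium, so the Jacobian of the complete loop is singular. We show that this estimate need not converge at all. Every small value of its error leaves the remaining variables with the \emph{same} equilibrium, so it is enough that the error stays small. The proof needs no cross term, no uniform monotonicity bound and no cascade theorem. Apart from basic facts on differential equations, it uses only the implicit function theorem and the Lyapunov matrix equation.

These tools are classical. The last step of the proof is Lyapunov's indirect method with a vanishing perturbation \cite[Sections 4.3 and 9.1]{khalil}. Families of equilibria in adaptive loops without excitation are studied in \cite{krstic}, and it was noticed in the experiments of \cite{source} that fluctuations of the curve estimate did not affect the current reference. Our contribution is to trace this behavior to an exact identity and to base the proof on it.

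The note is organized as follows. Section II describes the system and linearizes the PI-PBC with known parameters. Section III proves the main result. Section IV, which is not needed for the local theorem, deals with large initial errors. Section V concludes.

\noindent\textbf{Notation.} $I_n$ is the identity matrix of order $n$ and $v_1:=\col(1,0,0)$. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $z^H$ for the conjugate transpose, and $\tilde{(\cdot)}:=(\cdot)-(\cdot)^\star$ for deviations from equilibrium. $\mathcal L_2$ is the space of square-integrable functions on $[0,\infty)$.

\section{System description and control}
Let $x_1$, $x_2$ and $x_3$ be the FC voltage, the inductor current and the output voltage, and let $u$ be one minus the duty cycle. The model of \cite{source} is
\begin{subequations}\label{plant}
\begin{align}
C_{fc}\dot x_1&=I_{fc}(x_1)-x_2,\\
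L\dot x_2&=x_1-\theta_{r1}x_2-ux_3,\label{inductor}\\
C\dot x_3&=ux_2-\theta_{r2}x_3,\label{capacitor}
\end{align}
\end{subequations}
where the FC current is given by the polarization curve
\begin{equation}\label{pc}
i_{fc}=I_{fc}(x_1):=\left(\frac{E_{oc}-x_1}{\theta_{s1}}\right)^{1/\theta_{s2}}.
\end{equation}
All constants are positive. The unknown ones are $\theta_r:=\col(\theta_{r1},\theta_{r2})$ and $\theta_s:=\col(\theta_{s1},\theta_{s2})$, and we set $\theta:=\col(\theta_r,\theta_s)$. As in \cite{source}, $x$ and $i_{fc}$ are measured, saturation of $u$ is not modeled, and physical operation means that
\begin{itemize}
\item[P1.] $0\le x_1<E_{oc}$, and hence $i_{fc}>0$;
\item[P2.] $x_3\ge0$.
\end{itemize}
On $x_1<E_{oc}$, the function $I_{fc}$ is smooth and has negative derivative. In matrix form, \eqref{plant} reads $Q\dot x=[J_0+uJ_1-R]x+v_1I_{fc}(x_1)$, with $Q:=\diag(C_{fc},L,C)$, $R:=\diag(0,\theta_{r1},\theta_{r2})$ and
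$$J_0:=\begin{bmatrix}0&-1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad J_1:=\begin{bmatrix}0&0&0\\0&0&-1\\0&1&0\end{bmatrix}.$$

\subsection{Assignable equilibrium points}
Fix a setpoint $x_3^\star>0$. Setting the right-hand side of \eqref{plant} to zero shows that $(x^\star,u^\star)$ is an equilibrium if and only if $x_2^\star$ is a positive zero of
\begin{equation}\label{p}
p(x_2,\theta):=\theta_{r1}x_2^2+\theta_{r2}(x_3^\star)^2-x_2\big[E_{oc}-\theta_{s1}x_2^{\theta_{s2}}\big]
\end{equation}
and
$$x_1^\star=E_{oc}-\theta_{s1}(x_2^\star)^{\theta_{s2}},\qquad u^\star=\theta_{r2}x_3^\star/x_2^\star .$$
We fix one such equilibrium. It satisfies $0<x_1^\star<E_{oc}$, because $p(x_2^\star,\theta)=0$ forces the bracket in \eqref{p} to be positive. Subtracting the equilibrium equation from the model gives
\begin{equation}\label{err}
Q\dot{\tilde x}=(J_\star-R)\tilde x+v_1\big[I_{fc}(x_1)-I_{fc}(x_1^\star)\big]+\tilde u\,J_1x,
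\end{equation}
where $J_\star:=J_0+u^\star J_1$ is skew-symmetric.

\subsection{The full-information PI-PBC}
Let $g:=J_1x^\star=\col(0,-x_3^\star,x_2^\star)$. When $\theta$ is known, the PI-PBC is
\begin{equation}\label{pi}
\dot x_c=y_N,\qquad u=-K_Py_N-K_Ix_c,\qquad y_N:=x_2^\star x_3-x_3^\star x_2=g^\top\tilde x,
\end{equation}
and its equilibrium state is $x_c^\star:=-u^\star/K_I$. We need only the following fact about this loop. It is the linear counterpart of the energy argument of \cite{hernandez,cisneros}.

\begin{lemma}\label{hurwitz}
For all $K_P,K_I>0$, the Jacobian $A_0$ of \eqref{plant}, \eqref{pi} at $(x^\star,x_c^\star)$ is Hurwitz.
\end{lemma}
\begin{IEEEproof}
By \eqref{err}, an eigenvalue $s$ of $A_0$ and its eigenvector $\col(z,z_c)\neq0$ satisfy
$$sQz=(J_\star-N)z-K_Igz_c,\qquad sz_c=g^\top z,$$
where $N:=\diag\big(-I_{fc}'(x_1^\star),\theta_{r1},\theta_{r2}\big)+K_Pgg^\top>0$. Here $z\ne0$, since otherwise the first equation would also give $z_c=0$. Multiply the equations by $z^H$ and $K_I\bar z_c$, respectively, add them and take real parts. This leaves
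$$\mathrm{Re}(s)\,\big(z^HQz+K_I|z_c|^2\big)=-z^HNz<0.$$
\end{IEEEproof}

\section{Main result}
\subsection{Estimation of $\theta$}
The estimator of \cite{source} has two parts, with positive gains $k_1,k_2,\gamma,\lambda$.
\begin{itemize}
\item[E1.] For $\theta_s$, the gradient estimator based on the regression of \cite{curve}:
\begin{subequations}\label{grad}
\begin{align}
\dot\zeta_1&=\phi:=\lambda(\ln i_{fc}-\zeta_1), & \dot\zeta_2&=Y:=\lambda\big(\ln(E_{oc}-x_1)-\zeta_2\big),\label{filter}\\
\dot{\hat\theta}_{s2}&=\gamma\phi(Y-\phi\hat\theta_{s2}), & \hat\theta_{s1}&=(E_{oc}-x_1)\,i_{fc}^{-\hat\theta_{s2}}.\label{grad2}
\end{align}
\end{subequations}
\item[E2.] For $\theta_r$, the immersion and invariance estimator \cite{astolfi,cisneros}:\footnote{The symbols printed as $r_1,r_2$ in \cite[Eq. (21)]{source} stand for $\xi_1,\xi_2$; compare \cite[Eq. (17)]{cisneros}.}
\begin{subequations}\label{ii}
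\begin{align}
\dot\xi_1&=k_1x_2(x_1-\hat\theta_{r1}x_2-ux_3), & \hat\theta_{r1}&=\xi_1-\tfrac12k_1Lx_2^2,\\
\dot\xi_2&=k_2x_3(ux_2-\hat\theta_{r2}x_3), & \hat\theta_{r2}&=\xi_2-\tfrac12k_2Cx_3^2.
\end{align}
\end{subequations}
\end{itemize}
Equations \eqref{filter} realize the filters of \cite{source}, whose transfer function is $\lambda s/(s+\lambda)$. Define
$$e_r:=\hat\theta_r-\theta_r,\qquad e_{s2}:=\hat\theta_{s2}-\theta_{s2},\qquad \nu:=Y-\theta_{s2}\phi,\qquad m:=\Big(e_{s2}^2+\frac{\gamma}{2\lambda}\nu^2\Big)^{1/2}.$$
The signal $\nu$ is the filter transient. In \cite{source} it is taken to be zero, in which case $m=|e_{s2}|$. The excitation assumption of \cite{source} is the following; we impose it only where we say so.

\begin{assumption}\label{exc}
$x_2,x_3,\phi\notin\mathcal L_2$.
\end{assumption}

\begin{lemma}\label{est}
Along any solution of \eqref{plant}, \eqref{grad}, \eqref{ii} with $x_1<E_{oc}$,
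\begin{equation}\label{ee}
\dot e_{r1}=-k_1x_2^2e_{r1},\qquad \dot e_{r2}=-k_2x_3^2e_{r2},\qquad \hat\theta_{s1}=\theta_{s1}\,I_{fc}(x_1)^{-e_{s2}},
\end{equation}
$\dot\nu=-\lambda\nu$, and $m$ is nonincreasing. If the solution is defined on $[0,\infty)$ and $\phi\notin\mathcal L_2$, then $e_{s2}\to0$.
\end{lemma}
\begin{IEEEproof}
By \eqref{inductor},
$$\dot e_{r1}=\dot\xi_1-k_1x_2L\dot x_2=k_1x_2\big[(x_1-\hat\theta_{r1}x_2-ux_3)-(x_1-\theta_{r1}x_2-ux_3)\big]=-k_1x_2^2e_{r1},$$
and \eqref{capacitor} gives $\dot e_{r2}$ in the same way. Substituting $E_{oc}-x_1=\theta_{s1}i_{fc}^{\theta_{s2}}$ into \eqref{grad} gives the formula for $\hat\theta_{s1}$ and $\nu=\lambda(\ln\theta_{s1}+\theta_{s2}\zeta_1-\zeta_2)$, whence $\dot\nu=-\lambda\nu$. Since $\dot e_{s2}=\gamma\phi(\nu-\phi e_{s2})$,
$$\tfrac{d}{dt}m^2=-\gamma(\phi e_{s2})^2-\gamma(\nu-\phi e_{s2})^2.$$
So $m$ is nonincreasing. On $[0,\infty)$, it follows that $\phi e_{s2}\in\mathcal L_2$ and, as $\nu\to0$, that $e_{s2}^2$ has a limit. A nonzero limit would imply $\phi\in\mathcal L_2$.
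\end{IEEEproof}

\subsection{The adaptive PI-PBC}
The nondegeneracy condition of \cite{source} is
\begin{equation}\label{nd}
\frac{\partial p}{\partial x_2}(x_2^\star,\theta)=2\theta_{r1}x_2^\star+(\theta_{s2}+1)\theta_{s1}(x_2^\star)^{\theta_{s2}}-E_{oc}\neq0 .
\end{equation}
By the implicit function theorem, there are then an open ball $\mathcal B$ centered at $\theta$, an open interval $\mathcal I\ni x_2^\star$ and a smooth map $h:\mathcal B\to\mathcal I$ such that $h(\hat\theta)$ is the only zero of $p(\cdot,\hat\theta)$ in $\mathcal I$. The adaptive PI-PBC uses this zero as its current reference:
\begin{equation}\label{api}
\dot x_c=\hat y_N,\qquad u=-K_P\hat y_N-K_Ix_c,\qquad \hat y_N:=\hat x_2^\star x_3-x_3^\star x_2,\qquad \hat x_2^\star:=h(\hat\theta).
\end{equation}
We collect the errors of the plant, the integrator and the estimator E2 in
$$w:=\col(\tilde x,\tilde x_c,e_r)\in\mathbb R^6 .$$

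\begin{proposition}[Adaptive PI-PBC]\label{main}
Consider the closed loop \eqref{plant}, \eqref{grad}, \eqref{ii}, \eqref{api} with arbitrary positive gains, and suppose that \eqref{nd} holds. There exist $\rho,c,\mu>0$ such that, whenever $|w(0)|<\rho$ and $m(0)<\rho$:
\begin{itemize}
\item[(i)] the solution exists for all $t\ge0$ and satisfies P1 and P2, and all signals are bounded;
\item[(ii)] $|w(t)|\le c\,e^{-\mu t}|w(0)|$ and $|\hat\theta_s(t)-\theta_s|\le c\,m(0)$ for all $t\geq0$;
\item[(iii)] if Assumption \ref{exc} holds, then $(\hat\theta,x,x_c)\to(\theta,x^\star,-u^\star/K_I)$.
\end{itemize}
\end{proposition}

With $\nu=0$, items (i)--(iii) give the three assertions of \cite[Proposition 2]{source}: boundedness, Lyapunov stability of $(\theta,x^\star,-u^\star/K_I)$, and attractivity under Assumption \ref{exc}.

\begin{IEEEproof}
By \eqref{ee}, $\hat\theta$ is a smooth function of $(w,e_{s2})$ near the origin, where it equals $\theta$. Hence \eqref{plant}, \eqref{ee} and \eqref{api} take the form
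$$\dot w=F(w,e_{s2}),$$
with $F$ smooth near the origin. All we use about $e_{s2}(t)$ in (i) and (ii) is that $|e_{s2}(t)|\le m(t)\le m(0)$.

\emph{Step 1: $F(0,e_{s2})=0$ for all small $e_{s2}$.} At $w=0$ we have $\hat\theta_r=\theta_r$ and $i_{fc}=x_2^\star$. So \eqref{grad2} gives
\begin{equation}\label{key}
E_{oc}-\hat\theta_{s1}(x_2^\star)^{\hat\theta_{s2}}=x_1^\star,\qquad\text{whatever the value of }\hat\theta_{s2}.
\end{equation}
Therefore $p(x_2^\star,\hat\theta)=p(x_2^\star,\theta)=0$, and $h(\hat\theta)=x_2^\star$ by uniqueness. It follows that $\hat y_N=0$ and $u=u^\star$, so $\dot w=0$.

\emph{Step 2: $A:=\partial_wF(0,0)$ is Hurwitz.} If $e_r=0$ and $e_{s2}=0$, then $\hat\theta=\theta$ for every $x$, and \eqref{api} reduces to \eqref{pi}. Together with \eqref{ee}, this shows that
$$A=\begin{bmatrix}A_0&*\\0&-\diag\big(k_1(x_2^\star)^2,\,k_2(x_3^\star)^2\big)\end{bmatrix},$$
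which is Hurwitz by Lemma \ref{hurwitz}. Thus some $P=P^\top>0$ solves $PA+A^\top P=-2I_6$ \cite[Theorem 4.6]{khalil}.

\emph{Step 3: Conclusion.} Choose $r>0$ so small that, on the compact set $\mathcal K:=\{|w|\le r,\ |e_{s2}|\le r\}$, the map $F$ is defined, P1 and P2 hold, Step 1 applies, and $|P(\partial_wF-A)|\le\frac12$. By Step 1 and the mean value inequality, $|P(F(w,e_{s2})-Aw)|\le\frac12|w|$ on $\mathcal K$. So, as long as the solution is in $\mathcal K$,
$$\tfrac{d}{dt}\,w^\top Pw=-2|w|^2+2w^\top P(F-Aw)\le-|w|^2 .$$
This yields $|w(t)|\le c_0e^{-\mu t}|w(0)|$, with $c_0\ge1$ and $\mu>0$ depending only on $P$. Take $\rho:=r/c_0$. Then $|w(t)|<r$ and $|e_{s2}(t)|<r$, so the solution never reaches the boundary of $\mathcal K$.

On $\mathcal K$ the inputs of the stable filters \eqref{filter} are bounded, hence so are $\zeta_1$ and $\zeta_2$. The whole state thus stays in a compact subset of the domain of the closed loop, which proves (i). Since $\ln i_{fc}$ is bounded on $\mathcal K$, \eqref{ee} gives $|\hat\theta_s-\theta_s|\le c|e_{s2}|$ for some $c\ge c_0$. This completes (ii), and (iii) follows from the last claim of Lemma \ref{est}.
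\end{IEEEproof}

\begin{remark}\label{vac}
The condition in (iii) cannot be dropped. By Step 1, every point with $w=0$, $\phi=Y=0$ and small $e_{s2}$ is an equilibrium, so $\hat\theta=\theta$ does not attract all nearby solutions. Moreover, by (ii), $\ln i_{fc}$ converges exponentially, so $\phi$ decays exponentially and belongs to $\mathcal L_2$. Thus, with a constant setpoint, \emph{no} solution starting near the equilibrium satisfies Assumption \ref{exc}. For these solutions, item (iii) and the statement in \cite{source} are vacuous, whereas (i) and (ii) are not. Our proof does not rely on this vacuity. It remains valid if $(Y,\phi)$ are replaced by any bounded continuous signals with $Y=\theta_{s2}\phi$, such as replayed records, for which $\phi\notin\mathcal L_2$ is possible.
\end{remark}

\section{Large initial errors}
Some restriction on $\hat\theta$ is unavoidable, since $p(\cdot,\hat\theta)$ has no zero when $\hat\theta_{r2}$ is too large. The restriction on the initial state, however, can be lifted for solutions that obey P1 and P2, which are standing assumptions in \cite{source}. In this section, $\hat x_2^\star$ may be any locally bounded signal while $\hat\theta\notin\mathcal B$. The proof uses a cross term as in \cite{zonetti}, saturated as is common in robot control \cite{kelly}.

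\begin{proposition}\label{large}
Consider the closed loop of Proposition \ref{main}, with \eqref{nd}. There exists $\varepsilon>0$ such that every solution on $[0,\infty)$ that satisfies P1, P2 and $|\hat\theta(t)-\theta|<\varepsilon$ for all large $t$ has $|w(T)|<\rho$ and $m(T)<\rho$ at some time $T$. Consequently, all its signals are bounded, $w\to0$ exponentially, and (iii) holds.
\end{proposition}
\begin{IEEEproof}
Put $\delta:=\hat x_2^\star-x_2^\star$, $q:=-K_I\tilde x_c$ and $\omega:=\col(\tilde x,\hat y_N)$. Then $\tilde u=q-K_P\hat y_N$ and $\tilde x^\top J_1x=\hat y_N-\delta x_3$. By \eqref{err}, the energy $V:=\frac12\tilde x^\top Q\tilde x+\frac12K_I\tilde x_c^2$ satisfies
$$\dot V=\tilde x_1\big[I_{fc}(x_1)-I_{fc}(x_1^\star)\big]-\tilde x^\top R\tilde x-K_P\hat y_N^2-\delta\tilde ux_3\le-2\kappa|\omega|^2-\delta\tilde ux_3$$
for a constant $\kappa>0$. Indeed, the difference quotient of $I_{fc}$ based at $x_1^\star$ is continuous and negative on the compact interval $[0,E_{oc}]$.

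Fix $\beta>0$ such that
\begin{equation}\label{box}
|\omega|<\beta\quad\text{and}\quad|q|<3\beta
\end{equation}
imply $|\tilde x|+|\tilde x_c|<\rho/2$. The signal $\sigma:=q/(|q|+\beta)$ satisfies $|\sigma|\le1$, $|\dot\sigma|\le K_I|\omega|/\beta$ and $\sigma q\ge|q|-\beta$. For $\eta>0$, define
$$W:=V+2\eta L\sigma\tilde x_2\ \ge\ -2L\eta^2,$$
and suppose that $|\delta|\le\eta$. From $L\dot{\tilde x}_2=\tilde x_1-\theta_{r1}\tilde x_2-u^\star\tilde x_3-\tilde ux_3$ and $|x_3|\le x_3^\star+|\omega|$ we get
$$\dot W\le-2\kappa|\omega|^2-(\delta+2\eta\sigma)\,q\,x_3+c_1\eta\big(|\omega|+|\omega|^2\big).$$
Here and below, the constants $c_i$ depend neither on $\eta$ nor on the solution. Let $n:=\min\{|q|-2\beta,\beta\}\in[-2\beta,\beta]$. Then $(\delta+2\eta\sigma)q\ge\eta(|q|-2\beta)\ge\eta n$. By P2, the middle term above is therefore at most $-\eta nx_3\le-\eta nx_3^\star+2\eta\beta|\omega|$. For all small $\eta$, Young's inequality now gives
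$$\dot W\le-\kappa|\omega|^2-\eta nx_3^\star+c_2\eta^2 .$$
The right-hand side is at most $-\kappa\beta^2+2\eta\beta x_3^\star+c_2\eta^2$ if $|\omega|\ge\beta$, and at most $-\eta\beta x_3^\star+c_2\eta^2$ if $|q|\ge3\beta$. Fix $\eta$ so small that both numbers are negative. Then choose $\varepsilon\le\rho/2$ such that $|\hat\theta-\theta|<\varepsilon$ implies $\hat\theta\in\mathcal B$ and $|\delta|\le\eta$.

For large $t$, $W$ decreases at a fixed rate whenever \eqref{box} fails. As $W$ is bounded below, \eqref{box} holds at arbitrarily large times $T$. At these times $|w(T)|<\rho/2+\varepsilon\le\rho$. Also $m(T)<\rho$ for large $T$, because $|e_{s2}(T)|<\varepsilon$ and $\nu\to0$. Proposition \ref{main} applies from such a time on, and all signals are bounded on the compact interval $[0,T]$.
\end{IEEEproof}

The hypothesis on $\hat\theta$ is weaker than the convergence $\hat\theta\to\theta$ on which the proof in \cite{source} rests. If $\mathcal B$ is taken with radius $\varepsilon$, it only asks that the reference $h(\hat\theta)$ be defined along the solution. It holds trivially for the full-information loop, which is the case $e_r\equiv0$, $m\equiv0$.

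\section{Conclusions}
We proved the stability theorem of \cite{source} from a single linearization. Monotonicity of the polarization curve entered only through the inequality $I_{fc}'(x_1^\star)<0$, and the estimate of its exponent only through the identity \eqref{key} and the bound $|e_{s2}|\le m(0)$. Near a nondegenerate equilibrium, the output voltage is therefore regulated exponentially even though the curve is in general not identified. The constants $\rho$ and $\varepsilon$ were not estimated, and explicit values for them would be useful in practice.

\end{document}
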